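\documentclass[11pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Structure from $d(d+1)/2+1$ Voltages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhattacharjee, Cloninger, Freund and Oslandsbotn proposed to represent each point of a data set by the voltages it receives from a few source regions in a grounded resistor graph. They showed that this representation approximately separates the points of a round sphere, and left general manifolds open.

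We ask how much of the data's structure the voltages retain. Suppose that the data and the graph are discarded, and only the unlabeled cloud of voltage vectors is kept. We call the representation \emph{lossless} if the large sample limit of this cloud determines the manifold, its Riemannian metric and the sampling density.

We find the exact number of voltages that this takes. On a closed manifold of dimension $d\ge2$, no choice of $d(d+1)/2$ sources is lossless. On every real-analytic manifold with an analytic density, $d(d+1)/2+1$ small sources of generic shape are lossless. The same number suffices for generic smooth data, and one more source suffices for all smooth data. We also show that $2d+1$ random landmarks embed every closed manifold.
\end{abstract}

\section{Introduction}

A dimensionality reduction method turns a point cloud into a table with one row per point and few columns. Later analysis sees only the table, so it matters which properties of the data can still be read from it.

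Bhattacharjee et al.~\cite{sfv} suggested filling the columns with voltages. The neighborhood graph is treated as an electrical network in which every vertex leaks current to a common ground. A small region around a landmark is held at voltage one, and the resulting voltage is recorded at every vertex. Unlike Laplacian eigenvectors, these columns are localized and can be computed independently of each other. The embedding theory in \cite{sfv} covers the round sphere with the uniform density, where the voltages are shown to be approximately injective. General manifolds and the limiting operator are listed there as open directions.

Injectivity says that the voltages distinguish points. It does not say that they contain the geometry. Indeed, voltages decay exponentially, so distances between rows bear little resemblance to distances in the data. The voltages also mix the geometry with an unknown sampling density. It is not clear that any finite number of columns can encode a metric.

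We show that a number of columns depending only on the intrinsic dimension $d$ encodes everything, and we determine that number. Throughout the paper,
\[
d\ge 2,\qquad s=\frac{d(d+1)}2 .
\]
The \emph{voltage cloud} is the limiting distribution of the rows of the table. It is \emph{lossless} if it determines the manifold, the metric and the density. Our results are the following.
\begin{itemize}
\item With at most $s$ sources the cloud is never lossless, whatever the manifold and the sources. A continuum of non-isometric metrics gives the same voltages at every point (Theorem~\ref{thm:lower}).
\item With $s+1$ small sources of generic shape the cloud is lossless, on every real-analytic manifold with an analytic density. This is our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}). The sources may be exactly round if the density is generic instead. The count $s+1$ also holds for generic smooth data, and $s+2$ holds for all smooth data.
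\item On every smooth closed manifold, small sources of any shape around almost any $2d+1$ landmarks give a bi-Lipschitz embedding (Theorem~\ref{thm:landmarks}).
\item Given a compact class of candidate manifolds, a lossless table yields a consistent estimate of the Riemannian manifold (Corollary~\ref{cor:sample}).
\end{itemize}

Section~\ref{sec:setup} identifies the limit of the grounded graph and defines the cloud. Section~\ref{sec:method} outlines the method. Section~\ref{sec:embed} treats embeddings, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:sample} returns to finite samples, and Section~\ref{sec:future} lists what remains open. The longer proofs are in the appendices.

\subsection{Relations to other work}

\subsubsection*{Related work on manifold embeddings}
\begin{itemize}
\item {\bf Voltage based.} The construction is from \cite{sfv}. Its sequel \cite{erm} proves convergence of the effective resistance between regions.
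\item {\bf Heat kernel based.} Heat kernels and eigenfunctions give embeddings into Hilbert space \cite{bbg}, local charts \cite{jms} and finite-dimensional embeddings \cite{bates,portegies}. The embeddings of Portegies \cite{portegies} can be made almost isometric. Their number of coordinates depends on the accuracy, curvature, injectivity radius and volume. Our map is far from isometric, but it determines the metric exactly, with a number of coordinates depending only on $d$.
\item {\bf Genericity based.} Greene and Wu \cite{gw} embed open manifolds by $2d+1$ harmonic functions. Sontag \cite{sontag} shows that $2d+1$ generic experiments identify $d$ parameters of an analytic system. Theorem~\ref{thm:landmarks} follows the latter dimension count, with unique continuation replacing analyticity.
\item {\bf Operator based.} Perrault-Joncas and Meil\u{a} \cite{pjm} attach to an embedding a metric computed from the graph Laplacian. Pal \cite{pal} studies identifiability from unnormalized graph Laplace operators. In both works the operator is available. We see only the joint distribution of a few of its solutions.
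\end{itemize}

\subsubsection*{Related work on recovering an operator from its solutions}
The closest result is due to Bal and Uhlmann \cite{bu}. They recover a general second order elliptic operator, locally and up to a gauge, from $d(d+3)/2=s+d$ suitable solutions given as functions on a known domain. Alberti and Capdeboscq \cite{ac} combine Runge approximation with Whitney's argument to enforce non-degeneracy conditions of this kind globally.

The system that we must solve is adjoint to the linearized isometric embedding equation. There, $s+d$ is the dimension in which Nash's pointwise method starts to apply. Gromov \cite{gromov} introduced differential inverses to go below it, and conjectured that $s+1$ is the threshold for generic maps. De Leo \cite{deleo} reached $s+d-\sqrt{d/2}+1/2$ for generic maps of full $2$-rank. No statement about generic maps applies to voltages, because voltages all solve one fixed equation and so form a family of infinite codimension.

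We borrow two further ideas. That a stress must persist when a generic configuration is perturbed is familiar from the rigidity theory of finite frameworks, in particular from Connelly \cite{connelly}. The filtration argument in Appendix~\ref{app:formal} is a standard tool for modules over differential operators \cite{htt}.

\section{Grounded Resistor Graphs over Manifolds}\label{sec:setup}

Let $(M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $d$. Let $\mu=f\vol_g$ be a probability measure with a smooth density $f>0$. A \emph{source} $S\subset M$ is the image of a smooth embedding of the closed unit $d$-ball. We fix a ground parameter $\rho>0$.

\subsection{The limiting operator}

Draw $x_1,\dots,x_n$ independently from $\mu$. Following \cite{sfv}, join points at distance at most $r$ by an edge of weight $1/n^2$, and join each point to the ground by an edge of weight $\rho_n/n$. The grounded voltage $v^{(n)}$ equals $1$ at the sample points in $S$. At the other sample points it satisfies
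\begin{equation}\label{eq:graph}
\frac1n\sum_{j:\ \dist(x_i,x_j)\le r}\big(v^{(n)}(x_j)-v^{(n)}(x_i)\big)=\rho_n\,v^{(n)}(x_i).
\end{equation}
We take $\rho_n=c_dr^{d+2}\rho$, where $c_d=\omega_d/(2d+4)$ and $\omega_d$ is the volume of the unit ball.

\begin{definition}[Voltage]
Let $\cL u=f^{-1}\dv_g(f^2\nabla u)$. The \textbf{voltage} $v_S$ is the continuous function with $v_S=1$ on $S$ and $\cL v_S=\rho v_S$ on $M\setminus S$.
\end{definition}

\begin{proposition}\label{prop:limit}
If $r\to0$ and $nr^{d+2}/\log n\to\infty$, then almost surely $\max_i|v^{(n)}(x_i)-v_S(x_i)|\to0$.
\end{proposition}

This follows from known techniques \cite{hal,gtm}, and we give the argument in Appendix~\ref{app:limit}. We will also use three standard facts from elliptic theory \cite{gt}.
\begin{enumerate}[label=(V\arabic*)]
\item Outside $S$ we have $0<v_S<1$, and $v_S$ is smooth up to $\partial S$. Its derivative along the normal pointing out of $S$ is negative. If $M,g,f$ are real-analytic, then $v_S$ is analytic on $M\setminus S$.
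\item The voltage depends continuously on $(g,f,S)$, uniformly on $M$ and in $C^\infty$ on compact subsets of $M\setminus S$. Here metrics, densities and embeddings of the ball carry their $C^\infty$ topologies.
\item Let $G$ be the Green's function of $\rho-\cL$ with respect to $\mu$. It is symmetric and smooth off the diagonal. We have $v_S=\int G(\cdot,y)\,d\kappa_S(y)$, where $\kappa_S=(\rho-\cL)v_S$ is a nonzero positive measure on $S$.
\end{enumerate}

\paragraph{The conductivity.}
Put $A=fg^{-1}$, so that $\cL u=\dv_\mu(A\,du)$. In a chart, write $\mu=w\,dx$ and $\sigma=wA$. With summation over repeated indices $i,j$,
\begin{equation}\label{eq:cond}
\cL=w^{-1}\partial_i\,\sigma^{ij}\partial_j,\qquad f=(w^2\det A)^{1/(d+2)},\qquad g=fA^{-1}.
\end{equation}
Thus pairs $(g,f)$ correspond bijectively to pairs $(A,\mu)$ with $A$ positive definite.

\subsection{The voltage cloud}

\begin{definition}[Voltage cloud]
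A \textbf{model} is a tuple $\cM=(M,g,f,S_1,\dots,S_m)$ with pairwise disjoint sources. Write $v_a=v_{S_a}$ and $V=(v_1,\dots,v_m):M\to\R^m$. The \textbf{voltage cloud} of $\cM$ is the probability measure $\nu=V_*\mu$ on $\R^m$.
\end{definition}

\begin{definition}[Lossless model]
Two models are \textbf{isomorphic} if there is an isometry between them that preserves the density and each source. A model is \textbf{lossless} if it is isomorphic to every model with the same $d$, $\rho$ and voltage cloud.
\end{definition}

The competing model is arbitrary. It may have a different topology, and it need not be analytic or generic.

\section{Outlining our method and comparing to existing work}\label{sec:method}

The proof has two parts. The first recovers the smooth manifold, the measure $\mu$ and the functions $v_a$ from the cloud. The second recovers the conductivity from the equations $\dv_\mu(A\,dv_a)=\rho v_a$. These equations are linear in $A$, so the difference of two solutions is an object of the following kind.

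\begin{definition}[Stress]
A \textbf{stress} of a model is a smooth symmetric contravariant $2$-tensor $T$ on $M$ such that $\dv_\mu(T\,dv_a)=0$ on $M\setminus S_a$ for every $a$.
\end{definition}

In a chart, put $\tau=wT$ and $Z^j=\partial_i\tau^{ij}$. The stress equations become
\begin{equation}\label{eq:stress}
Q_\tau v_a:=\partial_i(\tau^{ij}\partial_jv_a)=\tau^{ij}\partial_{ij}v_a+Z^j\partial_jv_a=0 .
\end{equation}

\paragraph{Limitations of pointwise reconstruction.}
The approach of \cite{bu} treats the $s+d$ entries of $(\tau,Z)$ at a point as independent unknowns. With fewer than $s+d$ voltages, this linear system has a kernel at every point. One must then use the relation $Z=\dv\tau$, which makes \eqref{eq:stress} a system of differential equations.

\begin{definition}[Characteristic determinant]\label{def:char}
Given $s$ functions $u_1,\dots,u_s$ in a chart and $\xi\in\C^d$, let $\delta(x,\xi)$ be the determinant of the linear map
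\[
(\tau,Z)\longmapsto\Big(\big(\tau^{ij}\partial_{ij}u_b(x)+Z^j\partial_ju_b(x)\big)_{b\le s},\ \tau\xi\Big)\in\C^{s+d},
\]
where $\tau$ is a symmetric matrix and $Z$ is a vector.
\end{definition}

The function $\delta$ is a homogeneous polynomial of degree $d$ in $\xi$. Whether it vanishes at a given covector does not depend on the chart, since the pairs $(\tau,Z)$ are exactly the operators of order at most two at $x$ that annihilate constants.

\paragraph{Overcoming these limitations.}
Suppose that $s+1$ generic voltages have a stress $\tau$. The stress must persist, to first order, when one voltage is perturbed by any solution $h$ of $\cL h=\rho h$. Since there are more equations than unknowns, persistence forces a compatibility condition $BQ_\tau h=0$. We construct the operator $B$ so that its symbol is a multiple of a power of $\delta$ and is prime to the symbol of $\cL$. An operator that annihilates every $h$ is a left multiple of $\cL-\rho$. Comparing symbols shows that $\tau$ is a scalar multiple of $\sigma$, and the ground term forces the scalar to vanish.

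Inside a source, one voltage is constant and only $s$ equations remain. There we use Holmgren's uniqueness theorem. This is the only step that involves analyticity.

\section{Embedding using random landmarks}\label{sec:embed}

We first isolate the open conditions that the main theorem needs.

\begin{definition}[Regular model]
A model with $m\ge s+1$ is \textbf{regular} if the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item At each $x$, the differentials $dv_a(x)$ with $x\notin S_a$ span $T_x^*M$.
\item If $x\ne y$ and $V(x)=V(y)$, then $x$ and $y$ lie outside all sources, and $(X,Y)\mapsto dV_xX-dV_yY$ is injective on $T_xM\oplus T_yM$.
\item Each $S_a$ lies in a chart in which some $s$ of the other voltages satisfy $\delta(x,dx^1)\ne0$ for all $x\in S_a$.
\end{enumerate}
\end{definition}

Small sources around random landmarks are regular, whatever their shape.

\begin{theorem}\label{thm:landmarks}
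Fix a smooth $(M,g,f)$. For $\mu^m$-almost every $(p_1,\dots,p_m)$ there is an $\epsilon>0$ such that the following hold for all sources $S_a\subset B(p_a,\epsilon)$.
\begin{enumerate}[label=(\roman*)]
\item If $m\ge2d+1$, then $V$ is a bi-Lipschitz embedding.
\item If $m\ge s+1$, then the model is regular.
\item If $m\ge s+2d$, then the model is lossless.
\end{enumerate}
\end{theorem}

Part (iii) is what pointwise reconstruction gives. The next proposition removes the difficulty that the cloud is unlabeled.

\begin{proposition}\label{prop:lift}
The regular models on $M$ form an open set. If $\cM$ is regular and $\cM'$ has the same cloud, then there is a diffeomorphism $\Phi:M'\to M$ with
\[
V'=V\circ\Phi,\qquad \Phi_*\mu'=\mu,\qquad \Phi(S_a')=S_a,
\]
and $\Phi_*A'-A$ is a stress of $\cM$. In particular, a regular model with no nonzero stress is lossless.
\end{proposition}

Both statements are proved in Appendix~\ref{app:embed}.

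\section{Analysis of the voltage cloud}\label{sec:main}

\subsection{Too few voltages}

\begin{theorem}\label{thm:lower}
No model with $1\le m\le s$ is lossless. More precisely, there is a continuum of pairwise non-isometric metrics on $M$ which, with the same measure $\mu$ and the same sources, have the same voltage map $V$. They can be chosen to agree with $g$ outside $S_1$. If $m\le s-1$, they can be chosen to agree with $g$ outside any given nonempty open set.
\end{theorem}

\begin{proof}
Take a coordinate ball $U$ in the interior of $S_1$. If $m\le s-1$, we may instead take any coordinate ball that meets no $\partial S_a$. In both cases, \eqref{eq:stress} imposes at most $s-1$ equations on the $s$ entries of $\tau$ in $U$. Write them as $L\tau=0$, where $L$ is a first order operator with smooth coefficients.

We look for a row $C$ of $s$ differential operators of order at most $k$ with $CL^*=0$. At each point, this is a homogeneous linear system in the values of the coefficients of $C$. It has $s\binom{k+d}{d}$ unknowns and at most $(s-1)\binom{k+1+d}{d}$ equations, so it is underdetermined for large $k$. On a smaller ball where its rank is constant, it has a smooth nowhere vanishing solution. Then $LC^*=0$. For a suitable test function $\varphi$, the tensor $\tau=C^*\varphi$ therefore defines a nonzero stress $T$ supported in $U$.

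For small $t$, let $(g_t,f_t)$ correspond to $(A+tT,\mu)$ under \eqref{eq:cond}. Each $v_a$ still solves its boundary value problem, so $V$ is unchanged. The volume of $g_t$ is
\[
\int_Mf_t^{-1}\,d\mu=\int_Mf^{-1}\det(I+tA^{-1}T)^{-1/(d+2)}\,d\mu .
\]
The eigenvalues of $A^{-1}T$ are real. Hence the logarithm of the integrand is convex in $t$, and strictly convex where $T\ne0$. The volume is thus strictly convex in $t$ and takes each value at most twice.
\end{proof}

\subsection{One more voltage determines the manifold}

A property is \emph{generic} in a space if it holds outside a countable union of nowhere dense sets. The spaces below are open subsets of completely metrizable spaces, so generic properties hold on dense sets.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \textbf{(Fixed data, generic sources.)} Fix $(M,g,f)$ and $m\ge s+1$. Among the configurations of sources that give a regular model, a generic one has the following properties.
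\begin{itemize}
\item If $M,g,f$ are real-analytic, or if $m\ge s+2$, the model is lossless.
\item In all cases, every model with the same cloud is identified with it by a diffeomorphism that preserves the metric and the density outside the sources.
\end{itemize}
\item \textbf{(Fixed sources, generic data.)} Fix $M$ and $m=s+1$ disjoint sources. Among the smooth pairs $(g,f)$ that give a regular model, a generic one is lossless. The same holds when $g$ is a fixed real-analytic metric and only $f$ varies.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The last sentence of (b) covers round balls around random landmarks, as used in \cite{sfv}. Combining Theorems~\ref{thm:landmarks}, \ref{thm:lower} and~\ref{thm:main}(a) gives the exact count.

\begin{corollary}\label{cor:exact}
For every closed connected real-analytic Riemannian manifold of dimension $d\ge2$, every analytic density $f>0$ and every $\rho>0$, the least number of sources in a lossless model is
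\[
\frac{d(d+1)}2+1 .
\]
It is attained by arbitrarily small perturbations of small round balls around almost any landmarks. For arbitrary smooth $(M,g,f)$, the least number is $s+1$ or $s+2$.
\end{corollary}

\subsection{Examples}

\paragraph{Low dimensions.}
Four voltages determine an analytic surface of any genus, and three never do. The threshold is $7$ for $d=3$ and $11$ for $d=4$. When $d\ge4$ we have $2d+1\le s$, so an embedding by $2d+1$ voltages always loses geometry. The same is true of any $d+1$ sources on a sphere of dimension $d\ge2$, which is the number used in the embedding theorem of \cite{sfv}.

\paragraph{Counting equations is not enough.}
In $\R^3$, the functions $e^{k\cdot x}$ with $|k|^2=\rho$ and $k_1^2+k_2^2=k_3^2$ all solve $\Delta u=\rho u$. They are also all annihilated by $Q_\tau$ for $\tau=\mathrm{diag}(1,1,-1)$. Thus infinitely many linearly independent solutions can fail to determine the conductivity.

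\section{A note on finite samples}\label{sec:sample}

Let $z_1,\dots,z_n\in\R^m$ be the rows of the table computed from \eqref{eq:graph}, and let $\nu_n$ be their empirical measure. Let $\mathcal K$ be a set of models on finitely many manifolds that is compact in the $C^\infty$ topology. Choose $\widehat{\cM}_n\in\mathcal K$ whose cloud is closest to $\nu_n$ in the Wasserstein distance $W_1$. Let $\hat x_i$ be a point of this model whose voltage vector is closest to $z_i$. These choices use the data only through the table.

\begin{corollary}\label{cor:sample}
Suppose that the true model is lossless and belongs to $\mathcal K$, and that $r$ is as in Proposition~\ref{prop:limit}. Almost surely, every limit point of $\widehat{\cM}_n$ is isomorphic to the true model. If $V$ is injective, then also
\[
\max_{i,j}\big|\dist_{\hat g_n}(\hat x_i,\hat x_j)-\dist_g(x_i,x_j)\big|\to0 .
\]
\end{corollary}

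\begin{proof}
Proposition~\ref{prop:limit} and the law of large numbers give $W_1(\nu_n,\nu)\to0$. The cloud of $\widehat{\cM}_n$ is within $2W_1(\nu_n,\nu)$ of $\nu$. By (V2), every limit point has cloud $\nu$, so it has an isomorphism $\Phi$ onto the true model. Along the corresponding subsequence, the fitted voltage maps converge uniformly to $V\circ\Phi$. Hence $\max_i|V(\Phi(\hat x_i))-V(x_i)|\to0$. If $V$ is injective, its inverse is uniformly continuous, so $\max_i\dist_g(\Phi(\hat x_i),x_i)\to0$. The claim follows because $\hat g_n\to\Phi^*g$ and $\mathcal K$ is compact.
\end{proof}

\section{Conclusion and future work}\label{sec:future}

Grounded voltages embed every closed manifold in $2d+1$ coordinates. They begin to encode its entire geometry at $d(d+1)/2+1$ coordinates, independently of its topology, curvature and volume.

Three questions remain. First, for a fixed smooth manifold that is not analytic, we have not decided between $s+1$ and $s+2$. The only possible ambiguity lies inside the sources. Second, when the data are fixed and the sources are exactly round, we prove losslessness only from $s+2d$ landmarks. Third, Corollary~\ref{cor:sample} gives no rate and no efficient algorithm. It would be useful to know how the stability of the reconstruction improves as sources are added.

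\appendix

\section{Proof of Proposition \ref{prop:limit}}\label{app:limit}

Let $\cL_n$ be the operator on the left of \eqref{eq:graph}, divided by $c_dr^{d+2}$. Let $u\in C^\infty(M)$ agree with $v_S$ outside $S$. Condition on $x_i$. Taylor expansion in normal coordinates shows that $\cL_nu(x_i)$ has mean $\cL u(x_i)+O(r+1/n)$. The summands $1_{\{\dist(x_i,x_j)\le r\}}(u(x_j)-u(x_i))$ are $O(r)$ and have variance $O(r^{d+2})$. Bernstein's inequality, a union bound and the Borel--Cantelli lemma give, almost surely,
\[
\eta_n:=\max_i|\cL_nu(x_i)-\cL u(x_i)|=O\Big(r+\sqrt{\log n/(nr^{d+2})}\Big).
\]

Put $e=v^{(n)}-u$. At sample points outside $S$ we have $|\cL_ne-\rho e|\le\eta_n$. Their neighbors inside $S$ lie within distance $r$ of $\partial S$, so $|e|=O(r)$ there. Consider the maximum of $e$ over these two sets of points. If it is attained outside $S$, then $\cL_ne\le0$ at that point, and so $e\le\eta_n/\rho$. The same argument applies to $-e$. Finally, $v^{(n)}=v_S$ inside $S$. \qed

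\section{Proofs from Section \ref{sec:embed}}\label{app:embed}

\subsection{Proof of Proposition \ref{prop:lift}}

Call $(x,y)$ a \emph{double pair} if $x\ne y$ and $V(x)=V(y)$. By (R1), near each point some $d$ of the voltages are smooth and form a chart.

\paragraph{Openness.}
Conditions (R1) and (R3) are open by (V2) and compactness. Suppose that a sequence of models converges to a regular model, with double pairs converging to $(x,y)$. The charts just mentioned converge in $C^1$, so $x\ne y$. Thus $(x,y)$ is a double pair of the limit and satisfies (R2). By (V2), the approximating pairs eventually satisfy (R2) as well.

\paragraph{A rank criterion.}
Let $F$ be a smooth map from a neighborhood of $x'\in M'$ to a Euclidean space. Suppose that $F_*\mu'$ gives mass $O(t^d)$ to all balls of radius $t$. Then $dF_{x'}$ is injective. Otherwise $F(B(x',t))$ could be covered by $O(t^{1-d})$ balls of radius $t^2$. This would give $\mu'(B(x',t))=O(t^{d+1})$, contradicting $f'>0$.

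\paragraph{Construction of $\Phi$.}
By (R1), $V$ is locally bi-Lipschitz, so $\nu$ gives mass $O(t^d)$ to balls of radius $t$. The double pairs of $V$ form a compact set by (R1) and are isolated by (R2). Their values therefore form a finite set $E$. We also have $V'(M')=V(M)$, since both sets are the support of $\nu$.

All coordinates of points in $E$ are less than one. Thus $V'$ is smooth near $E'=(V')^{-1}(E)$, and it is an immersion there by the rank criterion. It follows that $E'$ is finite. On $M'\setminus E'$, the map $\Phi=V^{-1}\circ V'$ is well defined and continuous.

A small punctured ball around $x'\in E'$ is connected. Its image under $\Phi$ lies in a union of disjoint small neighborhoods of the finitely many points of $V^{-1}(V'(x'))$, and hence in one of them. So $\Phi$ extends continuously to $M'$, with $V'=V\circ\Phi$. In particular,
\[
\Phi^{-1}(S_a)=\{v_a'=1\}=S_a' .
\]

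\paragraph{$\Phi$ is a diffeomorphism.}
In a chart at $\Phi(x')$ given by (R1), the components of $\Phi$ are voltages $v'_a$ with $x'\notin S_a'$. Hence $\Phi$ is smooth. Since $V$ is injective off a finite set, $\Phi_*\mu'=\mu$. By the rank criterion, $\Phi$ is a local diffeomorphism, and therefore a covering map. The set $S_1$ is simply connected and its preimage $S_1'$ is connected, so the covering has one sheet.

Subtracting the two equations satisfied by $v_a$ shows that $\Phi_*A'-A$ is a stress. Wherever it vanishes, \eqref{eq:cond} shows that $\Phi$ preserves the metric and the density. \qed

\subsection{Proof of Theorem \ref{thm:landmarks}}

We use Aronszajn's theorem \cite{aronszajn}: a solution of $\cL u=\rho u$ on a connected open set that has a zero of infinite order vanishes identically.

\begin{lemma}\label{lem:point}
Let $\lambda$ be a distribution supported in a finite set $Y$, and put $u(p)=\lambda(G(\cdot,p))$ for $p\notin Y$. If $u$ has a zero of infinite order, then $\lambda=\lambda'\circ(\rho-\cL)$ for a distribution $\lambda'$ supported in $Y$. If in addition $\lambda$ has order at most two, then $\lambda(\varphi)=\sum_{y\in Y}c_y(\rho-\cL)\varphi(y)$ for constants $c_y$.
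\end{lemma}

\begin{proof}
The function $u$ solves $\cL u=\rho u$ on the connected set $M\setminus Y$, so it vanishes there. The distribution $\lambda'=\lambda\circ(\rho-\cL)^{-1}$ equals $u\mu$ off $Y$, so it is supported in $Y$. If $\lambda'$ is nonzero of order $j$ at $y$, then $\lambda$ has order $j+2$ at $y$.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $\Theta$ be a manifold, and let $F$ be smooth on an open subset of $\Theta\times M$. Suppose that each $F(\theta,\cdot)$ solves $\cL u=\rho u$ and has no zero of infinite order. Call $\theta$ a common zero for $(p_1,\dots,p_k)$ if every $F(\theta,p_a)$ is defined and zero. For almost every $(p_1,\dots,p_k)$:
\begin{itemize}
\item if $k>\dim\Theta$, there is no common zero;
\item if $k=\dim\Theta$, the matrix $(d_\theta F(\theta,p_a))_{a\le k}$ is invertible at every common zero.
\end{itemize}
\end{lemma}

\begin{proof}
The zeros of $F$ with $d_pF\ne0$ form a hypersurface $\Sigma$ on which the projection to $\Theta$ is a submersion.

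For the other zeros we use an observation from the theory of nodal sets \cite{hs}. Suppose that $F(\theta,\cdot)$ vanishes to order $j\ge2$ at $p$. Its leading Taylor polynomial is annihilated by the frozen principal part of $\cL$. Some derivative of order $j-2$ of this polynomial is a nonzero quadratic form with the same property, and such a form has rank at least two. Hence two $p$-derivatives of $F$ of order $j-1$ vanish at the point and have independent $p$-differentials. These zeros therefore lie in countably many submanifolds of codimension two, on each of which the projection to $\Theta$ is a submersion.

Taking fiber products over $\Theta$, we cover the set of $(\theta,p_1,\dots,p_k)$ with $\theta$ a common zero by countably many manifolds. Their dimension is at most $\dim\Theta+k(d-1)$, with equality only for the product of $k$ copies of $\Sigma$. Those of dimension less than $kd$ have null image in $M^k$. This proves the first claim.

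For the second, apply Sard's theorem to the projection of the remaining manifold to $M^k$. Over a regular value its differential is bijective. The kernel of this differential is the kernel of the stated matrix.
\end{proof}

We apply Lemma~\ref{lem:witness} to $F(\theta,p)=\lambda_\theta(G(\cdot,p))$, defined for $p$ outside the support of $\lambda_\theta$, with the following families:
\[
\begin{array}{lll}
\lambda_\theta(\varphi)=d\varphi_x(X), & |X|=1, & \dim\Theta=2d-1,\\[2pt]
\lambda_\theta(\varphi)=\varphi(x)-\varphi(y), & x\ne y, & \dim\Theta=2d,\\[2pt]
\lambda_\theta(\varphi)=\tau^{ij}\partial_{ij}\varphi(x)+Z^j\partial_j\varphi(x), & |(\tau,Z)|=1, & \dim\Theta=s+2d-1.
\end{array}
\]
The third family is taken in each chart of a finite atlas. Lemma~\ref{lem:point} rules out zeros of infinite order. Indeed, the first two families have order less than two, and the third annihilates constants, which $\rho-\cL$ does not.

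By Fubini's theorem, we may also fix $x$ or $y$ at a landmark and use only the other landmarks. Write $G_a=G(\cdot,p_a)$. For $m\ge2d$ and almost all landmarks, we obtain the following.
\begin{enumerate}
\item At each $x$, the differentials $dG_a(x)$ with $p_a\ne x$ span $T_x^*M$. Away from the landmarks this uses $m>2d-1$. At a landmark it uses $m-1>d-1$.
\item Suppose that $x\ne y$ and $G_a(x)=G_a(y)$ whenever $p_a\notin\{x,y\}$. Then neither point is a landmark, because $m-1>d$ and $m-2>0$. Moreover $m=2d$, and $(X,Y)\mapsto(dG_a(x)X-dG_a(y)Y)_a$ is injective.
\item If $m\ge s+1$, any $s$ of the functions $G_b$ with $b\ne a$ have $\delta(p_a,dx^1)\ne0$. Indeed, the unit pairs $(\tau,Z)$ at $p_a$ with $\tau\,dx^1=0$ form a sphere of dimension $s-1$.
\item If $m\ge s+2d$, then at no point $x$ does a nonzero $(\tau,Z)$ annihilate all $G_a$ with $p_a\ne x$.
\end{enumerate}

By (V3), the normalized voltage $v_a/\kappa_{S_a}(S_a)$ is an average of $G(\cdot,y)$ over $y\in S_a$. As $\epsilon\to0$, it converges to $G_a$ in $C^\infty$ on compact subsets of $M\setminus\{p_a\}$, uniformly over sources $S_a\subset B(p_a,\epsilon)$. None of our conditions is affected by the normalization. Compactness therefore turns properties 1 and 3 into (R1) and (R3) for small $\epsilon$.

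Now consider a convergent sequence of double pairs with $\epsilon\to0$. Property 1 prevents the limit from lying on the diagonal, so property 2 applies to it. Thus, for small $\epsilon$, there are no double pairs if $m>2d$, and (R2) holds if $m=2d$. An injective locally bi-Lipschitz map on a compact space is bi-Lipschitz, which proves (i). Part (ii) follows since $s+1\ge2d$.

In the same way, property 4 passes to the voltages $v_a$ with $x\notin S_a$. Then \eqref{eq:stress} forces every stress to vanish, and Proposition~\ref{prop:lift} gives (iii). \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first show that generic Taylor series of solutions admit no stress. We then realize such series by voltages, and finally treat the interior of the sources.

\subsection{Formal stresses}\label{app:formal}

Work in a chart centered at a point $x_0$, and let $m=s+1$ in this subsection. Let $\cO=\R[[x^1,\dots,x^d]]$, with maximal ideal $\fm$. Replace $\sigma$ and $c=\rho w$ by their Taylor series, and put
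\[
P=\partial_i\,\sigma^{ij}\partial_j-c,\qquad q(\xi)=\sigma^{ij}\xi_i\xi_j,\qquad H=\{h\in\cO:Ph=0\}.
\]
Let $H_k$ be the finite-dimensional space of $k$-jets of elements of $H$. Since $\sigma^{dd}$ is a unit, the equation $Ph=0$ can be solved recursively in powers of $x^d$, with arbitrary formal Cauchy data on $x^d=0$.

For $v=(v_1,\dots,v_m)\in H^m$, define
\[
R_k(v):\ \tau\longmapsto\big(Q_\tau v_a\bmod\fm^{k+1}\big)_{a\le m}
\]
on symmetric matrices with entries in $\cO/\fm^{k+2}$. This is a linear map between finite-dimensional spaces, and it depends linearly on the $(k+2)$-jet of $v$. Consider the following conditions.
\begin{enumerate}[label=(G\arabic*)]
\item The determinant $\delta$ of $v_1,\dots,v_s$ satisfies $\delta(0,\zeta)\ne0$ for some $\zeta\in\C^d$ with $\sigma^{ij}(0)\zeta_i\zeta_j=0$.
\item The vectors $(v_a(0),\nabla v_a(0))$, $a\le d+1$, are linearly independent.
\item For every $k$, the rank of $R_k(v)$ is the largest rank that $R_k$ attains on $H^m$.
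\end{enumerate}

\begin{lemma}\label{lem:poly}
Each of (G1) and (G2) holds on a dense subset of $H_2^m$. The rank of $R_k$ is largest on a dense subset of $H_{k+2}^m$.
\end{lemma}

\begin{proof}
Each condition holds wherever a suitable polynomial is nonzero, so it suffices to show that the polynomial is not identically zero. For the rank, take a nonzero minor of largest size. For (G2), the Cauchy data can be chosen freely.

The only constraint on the $2$-jet of $h\in H$ is $(Ph)(0)=0$. Since $c(0)\ne0$, it can be met by choosing $h(0)$. So $(\nabla h(0),\nabla^2h(0))$ is arbitrary. Fix a nonzero complex null vector $\zeta$ of $\sigma(0)$, which exists because $d\ge2$. The complex space $\{(\tau,Z):\tau\zeta=0\}$ has dimension $s$. The functionals $\tau^{ij}\partial_{ij}h(0)+Z^j\partial_jh(0)$, $h\in H$, span its dual. Choosing $s$ of them that form a basis gives $\delta(0,\zeta)\ne0$.
\end{proof}

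\begin{proposition}\label{prop:formal}
Suppose that $v\in H^m$ satisfies (G1)--(G3). If $\tau$ is a symmetric matrix over $\cO$ and $Q_\tau v_a=0$ for all $a$, then $\tau=0$.
\end{proposition}

\begin{proof}
Let $K$ be the fraction field of $\cO$. Let $D$ be the ring of differential operators with coefficients in $K$, and let $D_k$ consist of those of order at most $k$. The associated graded ring is the polynomial ring $K[\xi]$.

\medskip\noindent\textbf{Step 1: $q$ is prime in $K[\xi]$ and does not divide $\delta$.}
A linear factor of $q$ would give a nonzero $\xi\in\cO^d$ with $q(\xi)=0$. The lowest order homogeneous part of $\xi$ would then be a nonzero real polynomial vector that is null for the positive definite matrix $\sigma(0)$. This is impossible.

If $q$ divided $\delta$, the quotient would lie in $\cO[\xi]$, because the coefficient of $\xi_d^2$ in $q$ is a unit. Evaluating at $(0,\zeta)$ would contradict (G1).

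\medskip\noindent\textbf{Step 2: a compatibility condition.}
We construct operators $B_1,\dots,B_m$ with coefficients in $\cO$ such that
\begin{equation}\label{eq:syz}
\sum_{a=1}^mB_a(Q_\theta v_a)=0\quad\text{for every symmetric matrix $\theta$ over $\cO$,}
\end{equation}
and such that $q$ does not divide the principal symbol of $B_m$.

In the free left $D$-module on the $s+d$ generators $t^{ij}=t^{ji}$ and $z^j$, put
\[
\ell_a=(\partial_{ij}v_a)\,t^{ij}+(\partial_jv_a)\,z^j .
\]
Let $N$ be its quotient by the relations
\[
\ell_a=0\quad(a\le s),\qquad \partial_it^{ij}-z^j=0\quad(j\le d).
\]
Let $N_k$ be the span of $D_k$ applied to the generators. The graded module $\operatorname{gr}N$ is finitely generated over $K[\xi]$. In it we have $\ell_a=0$ for $a\le s$ and $\xi_it^{ij}=0$. This is the square system of Definition~\ref{def:char}, so Cramer's rule shows that $\delta$ annihilates $\operatorname{gr}N$. If $C\in D_d$ has principal symbol $\delta$, it follows that
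\[
CN_k\subset N_{k+d-1}\quad\text{for all }k .
\]

Give the submodule $D\ell_m\subset N$ the induced filtration. Its graded module is a submodule of $\operatorname{gr}N$, and is finitely generated because $K[\xi]$ is Noetherian. Lift homogeneous generators to elements $E_\alpha\ell_m$, and let $k_0\ge0$ bound the orders of the $E_\alpha$. Subtracting leading terms and inducting on $k$ gives
\[
D\ell_m\cap N_k\subset D_{k+k_0}\ell_m .
\]
Take an integer $e>k_0$. Since $C^e\ell_m\in N_{e(d-1)}$, we have $C^e\ell_m=E\ell_m$ for an operator $E$ of order at most $e(d-1)+k_0<ed$. Thus $B_m=C^e-E$ has principal symbol $\delta^e$ and annihilates $\ell_m$ in $N$.

In the free module, $B_m\ell_m$ is therefore a combination of the defining relations. Substituting $t=\theta$ and $z=\dv\theta$ gives \eqref{eq:syz}. We clear denominators by multiplying on the left by a nonzero element of $\cO$. By Step 1, $q$ does not divide the symbol of $B_m$.

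\medskip\noindent\textbf{Step 3: the stress persists.}
Fix $h\in H$ and $k$, and put $R=R_k(v)$ and $R'=R_k(0,\dots,0,h)$. We have $R\tau=0$. We claim that $R'\tau$ lies in the image of $R$. If it does not, choose $e_1,\dots,e_l$ such that the $Re_i$ form a basis of that image. For small $t\ne0$, the vectors $(R+tR')e_i$ and $t^{-1}(R+tR')\tau=R'\tau$ are then independent. So $R_k(v_1,\dots,v_s,v_m+th)$ has larger rank than $R$, contradicting (G3).

Hence there is a polynomial matrix $\theta$ with
\[
Q_\theta v_a\equiv0\quad(a\le s),\qquad Q_\theta v_m\equiv Q_\tau h\pmod{\fm^{k+1}} .
\]
Let $b$ bound the orders of the $B_a$. For $k\ge b$, identity \eqref{eq:syz} gives $B_mQ_\tau h\in\fm^{k+1-b}$. Letting $k\to\infty$, we obtain
\begin{equation}\label{eq:kill}
B_mQ_\tau h=0\quad\text{for all }h\in H .
\end{equation}

\medskip\noindent\textbf{Step 4: division by $P$.}
Since $\sigma^{dd}$ is a unit, we can write
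\[
B_mQ_\tau=WP+W_0+W_1\partial_d ,
\]
where all coefficients lie in $\cO$, and $W_0,W_1$ involve only $\partial_1,\dots,\partial_{d-1}$. By \eqref{eq:kill}, the remainder $W_0+W_1\partial_d$ annihilates $H$. If it is nonzero, divide it by the largest power of $x^d$ that divides all of its coefficients, and restrict to $x^d=0$. The result is a nonzero operator that annihilates all Cauchy data, which is impossible. Hence $B_mQ_\tau=WP$.

Suppose that $\tau\ne0$. Taking principal symbols and using Steps 1 and 2, we find that $q$ divides $\tau^{ij}\xi_i\xi_j$. So $\tau=\beta\sigma$ with $\beta=\tau^{dd}/\sigma^{dd}\in\cO$. Since $Pv_a=0$,
\[
0=Q_\tau v_a=\beta c\,v_a+(\sigma^{ij}\partial_i\beta)\,\partial_jv_a .
\]
By (G2), the matrix with rows $(v_a,\nabla v_a)$, $a\le d+1$, is invertible over $\cO$. Therefore $\beta c=0$, and $\beta=0$. This contradicts $\tau\ne0$.
\end{proof}

\subsection{Realizing generic jets by voltages}

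By a \emph{family} we mean one of the three spaces of regular models in Theorem~\ref{thm:main}. In the first the sources vary, in the second $(g,f)$ varies, and in the third only $f$ varies.

\begin{lemma}\label{lem:flex}
Fix a model in one of the families, a set $I$ of $s+1$ indices, a point $x_0\notin\bigcup_{a\in I}S_a$ and an integer $k$. Every neighborhood of the model in its family contains a set of models, all with the original $g$ and $f$ near $x_0$, for which the $k$-jets of $(v_a)_{a\in I}$ at $x_0$ fill a nonempty open subset of $H_k^{s+1}$.
\end{lemma}

\begin{proof}
\textbf{Varying the sources.}
Each voltage depends only on its own source, so it suffices to treat one source $S$. We start with the usual Runge argument. The $k$-jets at $x_0$ of the functions $G(\cdot,p)$, for $p$ in the interior of $S$, span $H_k$. Indeed, by Lemma~\ref{lem:point}, a functional on $k$-jets that annihilates them has the form $\lambda'\circ(\rho-\cL)$ with $\lambda'$ supported at $x_0$. Such a functional annihilates every formal solution.

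Choose finitely many interior points $y_l$ whose jets span $H_k$, and consider on $M\setminus S$ the solution
\[
u=(1+\eta)\Big(v_S+\sum_lt_l\,G(\cdot,y_l)\Big).
\]
Take $\eta>0$ small, and then $t$ small in terms of $\eta$. Then $u>1$ on $\partial S$. By (V1) and the implicit function theorem, $u=1$ on a hypersurface outside $S$ that is $C^\infty$-close to $\partial S$. This hypersurface bounds a source $\widetilde S\supset S$ close to $S$. By uniqueness, $u=v_{\widetilde S}$ outside $\widetilde S$. As $t$ varies, the $k$-jets of $u$ fill an open subset of $H_k$.

\medskip\noindent\textbf{Varying the density.}
Here $I$ contains all indices, and we use a duality argument in the style of \cite{uhlenbeck}. Let $U$ be a closed neighborhood of $x_0$ disjoint from the sources. Replace $f$ by $f+t\varphi$, where $\varphi$ is smooth, vanishes on $U$ and has $\int\varphi\,d\vol_g=0$. The voltages depend smoothly on any finite number of such parameters. Let $\dot v_a$ be the derivative at $t=0$. It vanishes on $\partial S_a$, and outside $S_a$ it satisfies
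\[
f(\rho-\cL)\dot v_a=\dv_g(2f\varphi\nabla v_a)-\rho\varphi v_a .
\]
By the submersion theorem, it suffices to show that the $k$-jets of $(\dot v_a)_a$ fill $H_k^{s+1}$ as $\varphi$ varies.

Let $\lambda_a$ be functionals on $k$-jets at $x_0$ with $\sum_a\lambda_a(\dot v_a)=0$ for all $\varphi$. Let $G^a$ be the Dirichlet Green's function of $\rho-\cL$ on $M\setminus S_a$, and put $u_a(y)=\lambda_a(G^a(\cdot,y))$. Since $u_a=0$ on $\partial S_a$, integration by parts gives
\[
\lambda_a(\dot v_a)=-\int_{M\setminus S_a}\varphi\,\big(2f\langle\nabla v_a,\nabla u_a\rangle+\rho v_au_a\big)\,d\vol_g .
\]
Hence the function
\[
\sum_a1_{M\setminus S_a}\big(2f\langle\nabla v_a,\nabla u_a\rangle+\rho v_au_a\big)
\]
is constant almost everywhere on $M\setminus U$. Across $\partial S_a$, only its $a$-th term can jump. The jump is $2f\,\partial_nv_a\,\partial_nu_a$, where $\partial_n$ is the normal derivative. By (V1), $\partial_nu_a=0$.

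Thus $u_a$ extends by zero to a solution on $M\setminus\{x_0\}$, and it vanishes by unique continuation. As in Lemma~\ref{lem:point}, $\lambda_a=\lambda_a'\circ(\rho-\cL)$ with $\lambda_a'$ supported at $x_0$. So every $\lambda_a$ annihilates $H_k$, which proves surjectivity.
\end{proof}

\begin{lemma}\label{lem:outside}
For a generic model in each family, every stress vanishes on $M\setminus\bigcup_{a\in I}S_a$, for every set $I$ of $s+1$ indices.
\end{lemma}

\begin{proof}
Fix $I$, a point $x_0$ and a chart at $x_0$. Let $\mathcal U$ be the open set of models in the family with $x_0\notin\bigcup_{a\in I}S_a$. Apply (G1)--(G3) to the Taylor series $v$ of $(v_a)_{a\in I}$ at $x_0$.

Conditions (G1) and (G2) are open in $\mathcal U$ by (V2), since the null cone of $\sigma(x_0)$ varies continuously. They are dense by Lemmas~\ref{lem:poly} and~\ref{lem:flex}.

For each $k$, the rank of $R_k(v)$ is a bounded, integer-valued, lower semicontinuous function on $\mathcal U$. It is therefore locally constant on an open dense set. At a model in this set, Lemmas~\ref{lem:poly} and~\ref{lem:flex} give arbitrarily close models, with the same space $H$, at which the rank is the largest possible on $H^{s+1}$. So the rank is already largest at the given model.

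Thus the models in $\mathcal U$ that violate one of (G1)--(G3) lie in a countable union of nowhere dense sets. Discard these models for all $I$ and all $x_0$ in a countable dense subset of $M$. For each remaining model, Proposition~\ref{prop:formal} shows that a stress vanishes at every such $x_0$ outside $\bigcup_{a\in I}S_a$. Continuity finishes the proof.
\end{proof}

\subsection{Inside the sources}

We use Holmgren's theorem \cite{john}: a $C^1$ solution of a square first order linear system with analytic coefficients that vanishes on one side of a smooth non-characteristic hypersurface vanishes near that hypersurface.

\begin{lemma}\label{lem:inside}
In a regular model with real-analytic $M,g,f$, let $T$ be a $C^1$ symmetric tensor supported in $S_a$. If $\dv_\mu(T\,dv_b)=0$ for all $b\ne a$, then $T=0$.
\end{lemma}

\begin{proof}
Suppose that $T\ne0$. Let $x_*$ maximize the coordinate $x^1$ of (R3) on the support of $T$, and put $\xi=dx^1(x_*)$. Then $T$ vanishes on one side of a hypersurface through $x_*$ with conormal $\xi$, and $\delta(x_*,\xi)\ne0$.

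Pass to an analytic chart at $x_*$. The $s$ voltages in (R3) are analytic there. They impose $s$ independent linear conditions \eqref{eq:stress} on $(\tau,Z)$, so the solutions have a local analytic frame $(\tau_l,Z_l)$, $1\le l\le d$. Since $\delta(x_*,\xi)\ne0$, the vectors $\tau_l\xi$ are independent near $x_*$.

Write $(\tau,\dv\tau)=\sum_lu_l(\tau_l,Z_l)$. The coefficients $u_l$ are determined by $\tau\xi$, so they are $C^1$. They satisfy
\[
\sum_l\Big(\tau_l^{ij}\partial_iu_l+(\partial_i\tau_l^{ij}-Z_l^j)\,u_l\Big)=0,\qquad 1\le j\le d .
\]
This is a square analytic system for which $\xi$ is non-characteristic. By Holmgren's theorem, $T$ vanishes near $x_*$, a contradiction.
\end{proof}

\subsection{Completing the proof}

\paragraph{Part (a).}
Take a configuration as in Lemma~\ref{lem:outside}. Every stress vanishes outside the sources. Together with Proposition~\ref{prop:lift} and \eqref{eq:cond}, this proves the second assertion.

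If $m\ge s+2$, every point lies outside at least $s+1$ sources, because the sources are disjoint. Lemma~\ref{lem:outside} then shows that every stress vanishes on all of $M$. If $M,g,f$ are analytic, we apply Lemma~\ref{lem:inside} to the part of the stress supported in each source and reach the same conclusion. In both cases the model is lossless by Proposition~\ref{prop:lift}.

\paragraph{Part (b).}
By Lemma~\ref{lem:outside} and Proposition~\ref{prop:lift}, it remains to exclude, generically, nonzero stresses supported in a single source. Fix background norms on tensors. For an index $a$ and an integer $k$, let $\mathcal F_{a,k}$ be the set of models in the family that admit a symmetric tensor $T$ supported in $S_a$ with
\[
\|T\|_{C^0}=1,\qquad\|T\|_{C^{1,1}}\le k,\qquad\dv_\mu(T\,dv_b)=0\quad(b\ne a).
\]
This set is closed by the Arzel\`a--Ascoli theorem and (V2). By Lemma~\ref{lem:inside}, it contains no model with analytic $g$ and $f$.

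Give $M$ a compatible analytic structure, namely the given one when $g$ is fixed. Analytic metrics and densities are dense among smooth ones in the $C^\infty$ topology \cite{grauert}, and regularity is an open condition. Hence each $\mathcal F_{a,k}$ is nowhere dense. Every model with a nonzero stress supported in one source belongs to one of these countably many sets. \qed

\end{document}
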